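# Empirical Risk Minimization Is Monotone up to $\tilde O(1/n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** More data can raise the expected error of empirical risk minimization (ERM), and Viering, Mey and Loog (COLT 2019) asked to what extent. We answer this question for binary classification, up to logarithmic factors in the sample size $n$. For every class of VC dimension $d$ and every distribution, we exhibit a non-increasing function that approximates the learning curve of every ERM to within $O((d\log n)^9/n)$. No margin, uniqueness or tie-breaking condition is needed. Thus additional examples can cost only $\tilde O_d(1/n)$, although the curve itself can be of order $n^{-1/2}$. Conversely, a single example can cost $\Omega(1/n)$. For doubling the sample we also find the dependence on $d$: the worst possible increase is $\tilde\Theta(d/n)$. Finally, we sharpen the known universal rate $o(n^{-1/2})$ to an integral test. ERM over some VC class can have excess risk at least $R(n)$ for all large $n$, with $R$ non-increasing, if and only if $\sum_n R(n)/\sqrt n<\infty$.

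## 1 Introduction

This paper asks how much additional data can hurt ERM. A coin already shows that it can.

**Example 1 (Predicting a coin).** Labels are independent bits, equal to $1$ with probability $(1+\Delta)/2$, where $0<\Delta<1$. The class consists of the two constant predictors. ERM returns the majority bit, and we let it return $1$ on a tie. If $S_n$ is the number of ones minus the number of zeros, the expected excess error is $\mathcal E(n)=\Delta\,\mathbb P(S_n<0)$. For even $n$, one more label cannot repair a mistake, but it can spoil a tie:
$$\mathcal E(n+1)-\mathcal E(n)=\Delta\cdot\tfrac{1-\Delta}{2}\cdot\mathbb P(S_n=0)>0.\tag{1}$$

The open problem of Viering, Mey and Loog [24] asks to what extent a learner, and ERM in particular, improves in expectation when an example is added. It also asks how this relates to PAC learnability. The same authors showed that ERM fails to be monotone for several standard losses [17]. Since exact monotonicity fails, the issue is the size of the failure.

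**Definition 1 (Approximate monotonicity).** A learning curve $\mathcal E$ is *monotone up to* $\varepsilon_n$ if $\mathcal E(n')\le\mathcal E(n)+\varepsilon_n$ for all $n'\ge n$.

The VC bound gives $\varepsilon_n=O(\sqrt{d/n})$, simply because the whole curve is that small. To our knowledge, no better general bound was known. It leaves open that the curve oscillates on its own scale.

Classical asymptotics do not settle the matter. The 0–1 loss is not smooth, the best classifier need not exist or be unique, and the worst distribution may depend on $n$. Moreover, many classifiers can tie for the fewest mistakes, so one example can move ERM a long way.

### 1.1 Our Contributions

Consider a class of binary classifiers of VC dimension at most $d$, where $d\ge1$. We take it to be countable to avoid measurability questions. We identify each classifier with its 0–1 loss function and write $\mathcal F$ for the resulting class.

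Let $P$ be any distribution on labeled examples, and let $P_n$ be the empirical measure of $n$ independent draws. An *ERM* is any rule that returns a minimizer $\hat f_n$ of $P_nf$. Its tie-breaking may be random and may depend on $n$. Put
$$\Delta(f)=Pf-\inf_{g\in\mathcal F}Pg,\qquad \mathcal E(n)=\mathbb E\,\Delta(\hat f_n).$$
Throughout, $C$ and $c$ are positive universal constants that may change between occurrences.

**Theorem (see Theorem 1 and Corollary 1).** *For every distribution, the learning curve of every ERM is monotone up to $C(d\log(en))^9/n$.*

The proof compares ERM with a Gaussian problem whose learning curve is exactly monotone. It rests on two geometric facts. Conditioning a Gaussian vector on a polyhedron removes only a polylogarithmic amount of total variance. And binary functions never form an obtuse triangle, which makes near-ties rare at every scale.

We have not optimized the exponent $9$. The order $1/n$ is optimal, and for doubling we get the right power of $d$ as well.

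**Theorem (see Theorems 2 and 3).** *One example can raise $\mathcal E$ by $c/n$. Doubling a sample of size $n\ge d$ raises it by at most $Cd\log^2(en/d)/n$. For $d\ge13$ and $n\ge Cd$, there are problems on which doubling raises it by at least $cd/n$ under every tie-breaking rule.*

The Gaussian curve also limits how long a fixed distribution can remain hard.

**Theorem (see Theorem 4).** *Every ERM satisfies $\sum_{n\ge1}\mathcal E(n)/\sqrt n\le C\sqrt d$. Conversely, every non-increasing $R\ge0$ with $\sum_nR(n)/\sqrt n<\infty$ eventually lies below an ERM learning curve for thresholds.*

For instance, no ERM learning curve of a VC class stays above $1/(\sqrt n\log n)$, while some stay above $1/(\sqrt n\log^{1.01}n)$.

### 1.2 Related work

The general positive results on monotonicity change the learner. Mhammedi [19] obtains risk monotonicity with high probability. Pestov [23] constructs a universally consistent monotone rule, and Bousquet et al. [4] convert any classification rule into a monotone one. We study ERM itself.

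The closest work on its agnostic learning curve is by Hanneke and Xu [13]. For infinite VC classes they prove that $\mathcal E(n)=o(n^{-1/2})$ for each fixed $P$, and that no particular rate of this kind holds for all $P$. Their lower bounds hold for infinitely many $n$. Theorem 4 determines which lower bounds can hold for all large $n$. Hanneke and Moran [12] study universal agnostic rates for arbitrary learners.

Gaussian limits for non-smooth minimizers go back at least to Kim and Pollard [16]. Quantitative versions under structural assumptions appear in [11, 15]. For general VC classes, Chernozhukov, Chetverikov and Kato [8, 9] approximate the *value* of a supremum, whereas we need the risk of the *maximizer*. Caponnetto and Rakhlin [6] show that the near-minimizers over a Donsker class have vanishing diameter. Lemma 7 is a quantitative statement in that spirit.

We borrow several techniques. Lindeberg replacement with a soft maximum follows Chatterjee [7], and using the replaced summands for smoothing is classical [2]. The quantity in Lemma 3 is closely related to the convex influence studied by De, Nadimpalli and Servedio [10], who bound it for polytopes by the logarithm of the number of facets. We need a bound relative to the measure of the polytope. Lemma 6 is an isolation lemma in the tradition of [1, 21], and its proof uses normal strips along facets, as in Nazarov [22].

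## 2 Monotonicity of ERM: Upper Bound via the Gaussian Curve

Let $W$ be the isonormal Gaussian process on $L^2(P)$. Set $\xi=W(1)$ and $G(f)=W(f)-\xi Pf$. Then $G$ has the covariance of the empirical process $\sqrt n(P-P_n)f$. ERM maximizes $\sqrt n(P-P_n)f-\sqrt n\,\Delta(f)$, so we define
$$\Psi(a)=\sup_{f\in\mathcal F}\,[G(f)-a\Delta(f)],\qquad \psi(a)=\mathbb E\Psi(a),\qquad r(t)=-\psi'_+(\sqrt t),$$
where $\psi'_+$ is the right derivative. We call $r$ the *Gaussian curve*. It has three immediate properties.

- It is **non-increasing**, because $\psi$ is convex.
- It is **bounded**, with values in $[0,1]$, because $0\le\Delta\le1$.
- It is **integrable**: $\int_0^\infty r(t)t^{-1/2}dt\le2\psi(0)\le C\sqrt d$. This uses $\psi\ge0$, Dudley's entropy bound, and Haussler's packing bound [14].

It is also the learning curve of the Gaussian problem, in the following sense.

**Lemma 1.** *Let $\widehat\Delta(a)=-\Psi'_+(a)$. Then $r(a^2)=\mathbb E\widehat\Delta(a)$. Almost surely, for every $\varepsilon>0$, some $f$ satisfies $G(f)-a\Delta(f)\ge\Psi(a)-\varepsilon$ and $|\Delta(f)-\widehat\Delta(a)|\le\varepsilon$.*

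*Proof.* The function $\Psi$ is convex and 1-Lipschitz, so dominated convergence gives the first claim. Let $f$ be within $\eta^2$ of the supremum at $a+\eta$. Then it is within $\eta+\eta^2$ of the supremum at $a$. Evaluating it at $a$ and at $a+2\eta$ gives
$$\frac{\Psi(a+\eta)-\Psi(a+2\eta)}\eta-\eta\le\Delta(f)\le\frac{\Psi(a)-\Psi(a+\eta)}\eta+\eta.$$
Both ends tend to $\widehat\Delta(a)$ as $\eta\downarrow0$. ∎

**Theorem 1 (ERM follows the Gaussian curve).** *For every $P$, every ERM and every $n\ge1$,*
$$|\mathcal E(n)-r(n)|\le C\,\frac{(d\log(en))^9}{n}.$$

The right side is decreasing in $n$ up to a universal factor, so we obtain the following.

**Corollary 1.** *For all $n'\ge n$, we have $\mathcal E(n')\le\mathcal E(n)+C(d\log(en))^9/n$.*

**Remark 1 (Tie-breaking).** The curve $r$ depends only on $\mathcal F$ and $P$. Hence the best and worst tie-breaking rules differ in expected error by only $\tilde O_d(1/n)$.

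### 2.1 Illustrating the Bound for a Coin

In Example 1, $r(t)=\Delta\,\Phi(-\Delta\sqrt{t/(1-\Delta^2)})$, where $\Phi$ is the normal distribution function. For $\Delta\le1/2$, the non-uniform Berry–Esseen theorem gives
$$|\mathcal E(n)-r(n)|\le\frac{C\Delta}{\sqrt n\,(1+\Delta\sqrt n)^3}\le\frac Cn.$$

Two small factors multiply here. A near-tie has probability $O(n^{-1/2})$, and predictors that are likely to tie differ in risk by $O(n^{-1/2})$.

In a general class, competitors may disagree on any number $m$ of examples. We will show that, up to logarithms, a near-tie at this distance has probability $m^{-1/2}$ and changes the risk by $\sqrt m/n$. Each scale therefore costs about $1/n$.

### 2.2 Proofs for General VC Classes

We may assume $n\ge d$. Lemmas 2, 3 and 6 are proved in Appendix A. The first is a standard discretization.

**Lemma 2 (Net).** *Let $L_0=d\log(en/d)$. There are a set $\mathcal N\subset\mathcal F$ of $N\le e^{CL_0}$ functions, distinct in $L^2(P)$, and a map $\pi:\mathcal F\to\mathcal N$ with $P(f\ne\pi f)\le d/n$, such that each of*
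$$O=n\sup_f|(P-P_n)(f-\pi f)|,\qquad O'=\sqrt n\sup_f|G(f)-G(\pi f)|$$
*exceeds $C(L_0+t)$ with probability at most $e^{-t}$, for every $t>0$.*

Fix $L=C_0d\log(en)$. We take the universal constant $C_0$ so large that $L\ge\max\{2,\log(Nn)\}$, and that each of $O+d$ and $O'+d+1$ exceeds $L$ with probability at most $1/n$.

Vectors are now indexed by $\mathcal N$. Let $X_i\in[-1,1]^{\mathcal N}$ have $f$-coordinate equal to $Pf$ minus the loss of $f$ on the $i$th example. Let $X,X'$ be independent copies, with covariance $\Sigma$, and take $G\sim N(0,\Sigma)$ independent of them all. The score vectors
$$Y^s=-n\Delta+\sum_{i\le n-s}X_i+\sqrt s\,G,\qquad s=0,\dots,n,$$
interpolate between the empirical problem $Y^0$ and the Gaussian problem $Y^n$.

**Polyhedra.** Let $Z$ be a standard Gaussian vector in $\mathbb R^D$, with law $\gamma$. When $\gamma(K)>0$, write $\mu_K$ and $\Gamma_K$ for the mean and covariance of $Z$ given $Z\in K$.

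**Lemma 3 (Variance lost to a polyhedron).** *Let $K$ be an intersection of at most $M\ge1$ closed halfspaces, with $\gamma(K)=p>0$. Then*
$$\Gamma_K\preceq I,\qquad|\mu_K|^2\le2\log(1/p),\qquad\operatorname{tr}(I-\Gamma_K)\le C\log^4(eM/p).$$

If $J$ polyhedra partition $\mathbb R^D$ up to null sets, the law of total variance gives a better bound on average:
$$\sum_K\gamma(K)\operatorname{tr}(I-\Gamma_K)=\sum_K\gamma(K)|\mu_K|^2\le2\sum_K\gamma(K)\log\frac1{\gamma(K)}\le2\log J.\tag{2}$$

**Soft leaders.** For $0<\lambda\le1/4$, let $w_f(y)=e^{\lambda y_f}/\sum_ke^{\lambda y_k}$. A *product of order $j$* is a function
$$q(y)=\prod_{i=1}^jw_{f_i}(y+v_i)$$
with fixed indices $f_i$ and vectors $v_i$. For a function $F$, write $F_s(y)=\mathbb EF(y+\sqrt s\,G)$, and let $\partial_x$ be the derivative in direction $x$. Then
$$\partial_xq(y)=\lambda\sum_{i=1}^j\sum_k(x_{f_i}-x_k)\,q(y)\,w_k(y+v_i).\tag{3}$$
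For $\|x\|_\infty\le1$ this gives $|\partial_xq|\le2j\lambda q$ and $|\partial_x^2q|\le4j(j+1)\lambda^2q$. We also have the heat equation $\frac{d}{ds}F_s=\frac12\mathbb E_X\partial_X^2F_s$. Consequently,
$$q_{s'}(y+x)\le Cq_s(y)\qquad\text{if } j\le4,\ \|x\|_\infty\le1,\ |s-s'|\le1.\tag{4}$$

**Lemma 4 (Curvature).** *For every product $q$ of order at most $4$, every real $s\ge0$ and every $y$,*
$$\mathbb E_X\sup_{0\le u\le1}|\partial_X^2q_s(y+uX)|\le\frac{CL^4}{s+1}\big(q_s(y)+e^{-10L}\big).$$

*Proof.* For $s\le1$, use $|\partial_X^2q|\le Cq$ and (4). Now let $s>1$. We first treat $u=0$, for a product of any order $j$.

Write $G=AZ$ with $A$ injective. Almost surely $X=A\tilde X$, where $\mathbb E\tilde X\tilde X^\top=I$. The weight $w_f(y)$ is the probability that $f$ maximizes $\lambda y_k+\zeta_k$, for independent standard Gumbel variables $\zeta_k$. Using independent Gumbel vectors for the $j$ factors, we get
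$$q(y+\sqrt sAz)=\mathbb P_\zeta(z\in K_\zeta),$$
where $K_\zeta$ is a polyhedron with at most $jN$ constraints. Differentiating the Gaussian density twice gives
$$\partial_X^2q_s(y)=\frac1s\,\mathbb E_\zeta\int_{K_\zeta}\big(\langle\tilde X,z\rangle^2-|\tilde X|^2\big)\,d\gamma(z).$$
For $K=K_\zeta$, the integral equals $\gamma(K)\,\tilde X^\top(\mu_K\mu_K^\top-(I-\Gamma_K))\tilde X$. Since $I-\Gamma_K\succeq0$,
$$\mathbb E_X|\partial_X^2q_s(y)|\le\frac1s\,\mathbb E_\zeta\Big[\gamma(K_\zeta)\big(|\mu_{K_\zeta}|^2+\operatorname{tr}(I-\Gamma_{K_\zeta})\big)\Big].\tag{5}$$
If $\Lambda\ge\log(eM)$, then $p\log^4(eM/p)\le C\Lambda^4(p+e^{-\Lambda})$, as one sees by splitting at $p=e^{-2\Lambda}$. Lemma 3 therefore yields
$$\mathbb E_X|\partial_X^2q_s(y)|\le\frac{C\Lambda^4}s\big(q_s(y)+e^{-\Lambda}\big)\qquad\text{for all }\Lambda\ge\log(ejN).\tag{6}$$

To handle a shift $x$ with $\|x\|_\infty\le1$, put $\theta_k=1-e^{\lambda(x_k-1)}\in[0,1/2]$. Then
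$$w_f(y+x)=(1-\theta_f)\,w_f(y)\sum_{m\ge0}\Big(\sum_k\theta_kw_k(y)\Big)^m.\tag{7}$$
Expand each of the $j\le4$ factors of $q(y+x)$ in this way. There are at most $(m+1)^3$ choices of exponents with total $m$. Each choice produces $N^m$ products of order $j+m$, with coefficients in $[0,2^{-m}]$. These $N^m$ products do not depend on $x$, and their sum is $q$. The bounds following (3) justify termwise smoothing and differentiation.

Take $x=uX$, bound each coefficient by $2^{-m}$, and apply (6) with $\Lambda=(m+10)L$. The quantity to be bounded is at most
$$\frac Cs\sum_{m\ge0}(m+1)^32^{-m}(m+10)^4L^4\big(q_s(y)+N^me^{-(m+10)L}\big).$$
Since $N\le e^L$, the claim follows. ∎

For the rest of this section, set $\lambda=L^{-5}$ and $\bar\Delta(y)=\sum_f\Delta(f)w_f(y)$.

**Lemma 5 (Replacement).** *For every product $q$ of order $2$ and every $s\in\{0,\dots,n\}$,*
$$\mathbb Eq(Y^s)\le C\big(\mathbb Eq(Y^n)+e^{-8L}\big).\tag{8}$$
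*Moreover,*
$$|\mathbb E\bar\Delta(Y^0)-\mathbb E\bar\Delta(Y^n)|\le C\,\mathbb E\sum_{f,g}|\Delta(f)-\Delta(g)|\,w_f(Y^n)w_g(Y^n)+Ce^{-6L}.\tag{9}$$

*Proof.* Let $F$ be smooth with bounded derivatives, and let $y=-n\Delta+\sum_{i\le n-s-1}X_i$. Then $\mathbb EF(Y^s)=\mathbb EF_s(y+X)$ and $\mathbb EF(Y^{s+1})=\mathbb EF_{s+1}(y)$. Expand the first in $X$ and the second in $s$. By $\mathbb EX=0$ and the heat equation, both expansions begin with $F_s(y)+\frac12\mathbb E_X\partial_X^2F_s(y)$. Hence
$$|\mathbb E_XF_s(y+X)-F_{s+1}(y)|\le\mathbb E_X\sup_{u\in[0,1]}|\partial_X^3F_s(y+uX)|+\sup_{u\in[0,1]}\mathbb E_{X,X'}|\partial_X^2\partial_{X'}^2F_{s+u}(y)|.\tag{10}$$

Suppose that $\partial_xF=\lambda\sum_\beta c_\beta(x)q^\beta$, where the $q^\beta$ are products of order at most $3$ and $|c_\beta(x)|\le a_\beta$ whenever $\|x\|_\infty\le1$. Lemma 4 bounds the first term of (10) directly. For the second term, apply (3) to $q^\beta$, and then apply Lemma 4 to the resulting products. There are at most $3N$ of them, and they sum to at most $3q^\beta$. Using (4) and averaging over $y$, we obtain
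$$|\mathbb EF(Y^s)-\mathbb EF(Y^{s+1})|\le\frac{C\lambda L^4}{s+1}\sum_\beta a_\beta\big(\mathbb Eq^\beta(Y^{s+1})+e^{-9L}\big).\tag{11}$$

First take $F=q$, with the representation (3). Then $z_s=\mathbb Eq(Y^s)+e^{-8L}$ satisfies
$$z_s\le\Big(1+\frac{C\lambda L^4}{s+1}\Big)z_{s+1}.$$
Since $\sum_{s<n}\lambda L^4/(s+1)\le(1+\log n)/L\le2$, this proves (8).

Next take $F=\bar\Delta$, for which
$$\partial_x\bar\Delta=\frac\lambda2\sum_{f,g}(\Delta(f)-\Delta(g))(x_f-x_g)\,w_fw_g.$$
Summing (11) over $s$ and applying (8) proves (9). ∎

**Near-ties.** The next lemma is where the binary loss matters.

**Lemma 6 (Isolation).** *Let $(u_f)$ be at most $e^L$ distinct points of a Euclidean space, with $\langle u_g-u_f,u_k-u_f\rangle\ge0$ for all $f,g,k$. Let $V_f=h_f+\langle u_f,Z\rangle$ for arbitrary constants $h_f$. Let $f^*$ maximize $V_f$, and put*
$$\eta^*=\min_{g\ne f^*}\frac{V_{f^*}-V_g}{|u_{f^*}-u_g|}.$$
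*Then $\mathbb P(\eta^*\le\eta)\le CL^{3/2}\eta+2e^{-2L}$ for all $\eta>0$.*

Define the near-leaders of a score vector, and the spread of their risks, by
$$A_\tau(y)=\{f:y_f\ge\max_ky_k-\tau\},\qquad\omega_\tau(y)=\max_{f,g\in A_\tau(y)}|\Delta(f)-\Delta(g)|.$$

**Lemma 7 (Near-leaders have almost the same risk).**

*(a) For $\tau\ge L$, we have $\mathbb E\omega_\tau(Y^n)\le C\tau L^3/n$.*

*(b) For $\tau=3L^6$, we have $\mathbb E\omega_\tau(Y^0)\le CL^9/n$.*

*Proof.* (a) Put $\rho=3\sqrt L$. We may assume $\rho\le\sqrt n/2$, since otherwise $\omega_\tau\le1$ suffices.

Let $u_f=\sqrt n\,f\in L^2(P)$ and $V_f=\sqrt nW(f)-n\Delta(f)$. Binary functions satisfy $(g-f)(k-f)\ge0$ pointwise, so Lemma 6 applies. Up to a term that does not depend on $f$,
$$Y^n_f=V_f-\sqrt n\,\xi\Delta(f)=\sqrt nW(f)-(n+\sqrt n\,\xi)\Delta(f).$$
With probability at least $1-2e^{-2L}$, we have $|\xi|\le\rho$ and $\sqrt n|W(f)-W(g)|\le\rho|u_f-u_g|$ for all $f,g\in\mathcal N$. Work on this event, where $n+\sqrt n\,\xi\ge n/2$.

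Let $f\in A_\tau(Y^n)$. The inequalities $Y^n_f\ge Y^n_{f^*}-\tau$ and $V_{f^*}\ge V_f$ bound $\Delta(f)-\Delta(f^*)$ from above and below, respectively. They give
$$n|\Delta(f)-\Delta(f^*)|\le2\rho|u_f-u_{f^*}|+2\tau.\tag{12}$$
Since $|u_f-u_{f^*}|\le\sqrt n$, it follows that
$$V_{f^*}-V_f\le\tau+\rho\sqrt n\,|\Delta(f)-\Delta(f^*)|\le2\tau+2\rho^2\le20\tau.$$
Thus $|u_f-u_{f^*}|\le\min\{\sqrt n,20\tau/\eta^*\}$. By Lemma 6, the expectation of this minimum is at most
$$1+\int_1^{\sqrt n}\big(CL^{3/2}\tau/x+2e^{-2L}\big)\,dx\le C\tau L^{5/2}.$$
Substituting in (12) proves (a).

(b) Here $\lambda\tau=3L$, so for every $y$,
$$\sum_{f\notin A_\tau(y)}w_f(y)\le Ne^{-\lambda\tau}\le e^{-2L}.\tag{13}$$
Fix $\delta>0$, and say that $g$ is *far from* $f$ if $|\Delta(g)-\Delta(f)|>\delta$. Let $v^f$ equal $2\tau$ on the coordinates far from $f$, and $0$ elsewhere. Define
$$T(y)=\sum_f\ \sum_{g\text{ far from }f}w_f(y)\,w_g(y+v^f).$$

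Suppose $\omega_\tau(y)>2\delta$. Then every $f$ is far from some member of $A_\tau(y)$, whose score in $y+v^f$ is at least $\max_k y_k+\tau$. The coordinates not far from $f$ then have total weight at most $e^{-2L}$ under $w(y+v^f)$. Hence $T(y)\ge1/2$.

In the other direction, $A_\tau(y+v^f)\subset A_{3\tau}(y)$ for all $y$ and $f$. So (13) gives
$$T(y)\le\mathbf 1\{\omega_{3\tau}(y)>\delta\}+2e^{-2L}.$$

The function $T$ is a sum of at most $N^2$ products of order $2$. Applying (8) to each,
$$\mathbb P(\omega_\tau(Y^0)>2\delta)\le C\,\mathbb P(\omega_{3\tau}(Y^n)>\delta)+Ce^{-2L}.$$
Integrate over $\delta\in(0,1)$ and use (a). ∎

*Proof of Theorem 1.* Let $\tau=3L^6$. Since $\hat f_n$ maximizes $n(P-P_n)f-n\Delta(f)$ over $\mathcal F$, the score of $\pi\hat f_n$ in $Y^0$ is within $O+d$ of the maximum. Hence $\pi\hat f_n\in A_\tau(Y^0)$ with probability at least $1-1/n$. By (13),
$$|\mathcal E(n)-\mathbb E\bar\Delta(Y^0)|\le\mathbb E\omega_\tau(Y^0)+Cd/n.$$
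The same argument applies to the approximate maximizer of Lemma 1, with $a=\sqrt n$ and $\varepsilon=1/n$. It gives
$$|r(n)-\mathbb E\bar\Delta(Y^n)|\le\mathbb E\omega_\tau(Y^n)+Cd/n.$$
Finally, (9) and (13) give
$$|\mathbb E\bar\Delta(Y^0)-\mathbb E\bar\Delta(Y^n)|\le C\,\mathbb E\omega_\tau(Y^n)+C/n.$$
By Lemma 7, each of the three right sides is at most $CL^9/n$. ∎

## 3 Monotonicity of ERM: Converse

We now show that the order $1/n$ in Corollary 1 cannot be improved. Example 1 does this through its tie-breaking rule. The second construction below works for all such rules.

**Theorem 2 (Lower bounds on the increase).**

*(a) For every even $n$, there are a two-element class, a distribution and an ERM with a fixed priority order such that $\mathcal E(n+1)-\mathcal E(n)\ge c/n$.*

*(b) For $d\ge13$ and $n\ge Cd$, there are a finite class of VC dimension at most $d$ and a distribution such that every ERM has $\mathcal E(2n)-\mathcal E(n)\ge cd/n$.*

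*Proof.* (a) Take $\Delta=1/(2\sqrt n)$ in (1), and note that $\mathbb P(S_n=0)=\binom n{n/2}2^{-n}(1-\Delta^2)^{n/2}\ge c/\sqrt n$.

(b) The domain consists of $J=\lfloor d/13\rfloor$ blocks, each of mass $1/J$. Block $j$ contains a special point $p_j$, with $P(p_j,1)=1/n$ and $P(p_j,0)=2/n$. Its remaining mass is uniform on a large finite set $U_j$, whose points have label $1$.

On each block, a classifier is either the indicator of $\{p_j\}$ or the indicator of a 13-element subset of $U_j$. All combinations across blocks are allowed, so the VC dimension is at most $13J$. Choosing a subset is optimal, and choosing $p_j$ adds a fixed amount $\delta\ge1/n$ to the risk.

Take $n/d$ and then $|U_j|$ large enough. Except with probability $0.1/13!$, the set $U_j$ then receives at least 13 of the first $n$ examples, and no repeated point among the first $2n$. On this event, at both sample sizes, the best subset saves exactly 13 mistakes relative to predicting $0$.

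At size $n$, choosing $p_j$ then requires at least 13 copies of $(p_j,1)$. This has probability at most $\binom n{13}n^{-13}\le1/13!$.

At size $2n$, ERM must choose $p_j$ if it sees exactly 14 copies of $(p_j,1)$ and none of $(p_j,0)$. This has probability
$$\binom{2n}{14}n^{-14}\Big(1-\frac3n\Big)^{2n-14}\longrightarrow\frac{2^{14}e^{-6}}{14!}>\frac{2.8}{13!}.$$
So the probability of choosing $p_j$ rises by at least $1/13!$, and $\mathcal E(2n)-\mathcal E(n)\ge J\delta/13!$. ∎

## 4 Linear Dependence on the Dimension and an Integral Test

Theorem 1 compares the two curves at the same sample size. If we allow a small relative shift in the sample size, the error becomes linear in $d$.

**Theorem 3 (Proportional increases of the sample).** *Let $n\ge d$, $0<\varepsilon\le1/2$ and $\chi_n=d\log^2(en/d)/n$. Every ERM satisfies*
$$r\big((1+\varepsilon)^2n\big)-C\chi_n/\varepsilon\ \le\ \mathcal E(n)\ \le\ r\big((1-\varepsilon)^2n\big)+C\chi_n/\varepsilon.$$
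*Consequently, $\mathcal E(n')\le\mathcal E(n)+C\chi_n/\varepsilon$ for all $n'\ge(1+\varepsilon)n$.*

This matches Theorem 2(b) up to the factor $\log^2(en/d)$. It also transfers the integrability of $r$ to ERM.

**Theorem 4 (Integral test).**

*(a) For every $P$ and every ERM, $\sum_{n\ge1}\mathcal E(n)/\sqrt n\le C\sqrt d$.*

*(b) Let $R\ge0$ be non-increasing with $\sum_nR(n)/\sqrt n<\infty$. There is a distribution for which every ERM over rational thresholds on $[0,1]$ has $\mathcal E(n)\ge R(n)$ for all large $n$.*

Summing the VC bound term by term would give a divergent series in (a). So although that bound is tight in the worst case at each sample size, a fixed distribution can attain it, up to a given constant factor, throughout only boundedly many doublings of $n$. Both theorems are proved in Appendix B.

## 5 Conclusion

In binary classification, finite VC dimension forces ERM to be monotone up to $\tilde O_d(1/n)$, and the order $1/n$ is unavoidable. The reason is that every ERM follows one non-increasing Gaussian curve. Integrability of that curve gives an exact test for how slowly ERM can learn at all large sample sizes.

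We leave open the best power of $d\log n$ in Corollary 1 and the logarithmic gap between Theorems 2(b) and 3. The single-step question for real-valued losses also remains, since such losses can form obtuse triangles.

## Appendix A. Omitted proofs from Section 2

### A.1 Proof of Lemma 2

Haussler's bound [14] states that, for any probability measure $Q$, a subset of $\mathcal F$ with pairwise disagreements $Q(f\ne g)>\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ elements. Let $\mathcal N$ be a maximal such set for $Q=P$ and $\varepsilon=d/n$, and let $\pi f$ be a nearest element.

The functions $f-\pi f$ are bounded by $1$ and have second moments at most $\sigma^2=d/n$. By Haussler's bound, their $L^2(Q)$ covering numbers at radius $x\le1$ are at most $(C/x)^{Cd}$ for every $Q$. For such a class, [8, Corollary 5.1] gives
$$\mathbb EO\le C\Big(\sqrt{nd\sigma^2\log(C/\sigma)}+d\log(C/\sigma)\Big)\le CL_0.$$
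Dudley's entropy bound gives the same estimate for $\mathbb EO'$.

Bousquet's inequality and Gaussian concentration [3] give, respectively, $O\le2\mathbb EO+\sqrt{2n\sigma^2t}+Ct$ and $O'\le\mathbb EO'+\sqrt{2n\sigma^2t}$, each with probability at least $1-e^{-t}$. Since $n\sigma^2=d$, the lemma follows. ∎

### A.2 Proof of Lemma 3

The Brascamp–Lieb inequality [5] says that a standard Gaussian conditioned on a convex set has covariance at most $I$. Jensen's inequality gives $pe^{|\mu_K|^2}\le\mathbb Ee^{\langle\mu_K,Z\rangle}=e^{|\mu_K|^2/2}$, which is the second claim.

For the third, put $\Lambda=\log(eM/p)\ge1$, $t_1=1-1/(2\Lambda)$ and $t_2=(1+t_1)/2$. A change of variables shows that
$$\frac d{dt}\log\gamma(tK)\Big|_{t=1}=D-\mathbb E[|Z|^2\mid Z\in K]=\operatorname{tr}(I-\Gamma_K)-|\mu_K|^2.$$
Because $K$ is convex and $\gamma$ is log-concave, $\log\gamma(tK)$ is concave in $t>0$. Its derivative at $1$ is therefore at most $4\Lambda\log(1/\gamma(t_2K))$. It suffices to prove
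$$\gamma(t_2K)\ge e^{-C\Lambda^3}.\tag{14}$$

*Step 1: few constraints are active.* For $t\in[t_1,1]$, let $\Pi_t$ be the Euclidean projection onto $tK$. Put $U_t=Z-\Pi_tZ$ and $\varphi(t)=\mathbb E|U_t|^2$. Talagrand's transport inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (see [3]), applied to $\nu=\gamma(\cdot\mid K)$, gives $\varphi(1)\le2\Lambda$.

Let $H_t$ be the span of the normals of the constraints that are tight at $\Pi_tZ$, and let $\kappa(t)=\mathbb E\dim H_t$. We have $U_t\in H_t$. On each set where the collection of tight constraints is fixed, the Lipschitz map $\Pi_t$ agrees with the projection onto the affine space that they define. So the divergence of $U_t$ equals $\dim H_t$ almost everywhere. As in [18], Gaussian integration by parts gives
$$\kappa(t)=\mathbb E\langle Z,U_t\rangle.$$

Write $z_H$ for the component of $z$ in a subspace $H$. Let
$$Q=\max_H\big(|Z_H|^2-8\Lambda\dim H\big),$$
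where $H$ ranges over the spans of subsets of the normals. At most $M^k$ of these have dimension $k$, and each such span has $\mathbb Ee^{|Z_H|^2/4}=2^{k/2}$. Hence $\mathbb Ee^{Q/4}\le\sum_{k\ge0}(\sqrt2Me^{-2\Lambda})^k\le2$, and $\mathbb EQ\le3$. It follows that
$$\mathbb E|Z_{H_t}|^2\le8\Lambda\kappa(t)+3.\tag{15}$$
By Cauchy–Schwarz, $\kappa(t)^2\le\varphi(t)(8\Lambda\kappa(t)+3)$. Therefore $\kappa(t)\le11\Lambda\varphi(t)+1$.

*Step 2: shrinking the polyhedron.* Differentiating $|U_t|^2=t^2\operatorname{dist}(Z/t,K)^2$ gives
$$\varphi'(t)=\frac2t\big(\varphi(t)-\kappa(t)\big)\ge-4\big(11\Lambda\varphi(t)+1\big).$$
Grönwall's inequality on $[t_1,1]$ yields $\varphi(t_1)\le C\Lambda$, and so $\kappa(t_1)\le C\Lambda^2$.

Write $H=H_{t_1}$ and $z_0=(\Pi_{t_1}Z)_H=Z_H-U_{t_1}$. By (15), $\mathbb E|z_0|^2\le C\Lambda^3$. Markov's inequality shows that, with probability at least $1/2$,
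$$\dim H\le C\Lambda^2\qquad\text{and}\qquad|z_0|^2\le C\Lambda^3.$$
The pair $(H,z_0)$ is determined by $\dim H$ linearly independent tight constraints. On this event it therefore takes at most $(M+1)^{C\Lambda^2}$ values. Fix a value that satisfies both bounds and has probability at least $e^{-C\Lambda^3}$.

*Step 3: from a slice to the whole set.* For $z\in H$, let $S_t(z)=\mathbb P(z+Z_{H^\perp}\in tK)$. Whenever our fixed pair occurs, $\Pi_{t_1}Z=z_0+Z_{H^\perp}$. Hence $S_{t_1}(z_0)\ge e^{-C\Lambda^3}$.

Convexity of $K$ and log-concavity of the Gaussian measure on $H^\perp$ give
$$S_{t_2}\big(\tfrac{z+z_0}2\big)\ge\sqrt{S_1(z)S_{t_1}(z_0)}\ge S_1(z)S_{t_1}(z_0).$$
The Gaussian density on $H$ at $(z+z_0)/2$ is at least $e^{-|z_0|^2/4}$ times its value at $z$. Integrating over $z$, we get
$$\gamma(t_2K)\ge2^{-\dim H}\,e^{-|z_0|^2/4}\,S_{t_1}(z_0)\,p.$$
This proves (14). ∎

### A.3 Proof of Lemma 6

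We may assume that there are at least two points and that $\eta\le L^{-1/2}$. The index $f$ is a maximizer on the cell
$$K_f=\{z:\langle\nu_{fg},z\rangle\le b_{fg}\text{ for all }g\ne f\},\qquad\nu_{fg}=\frac{u_g-u_f}{|u_g-u_f|},\quad b_{fg}=\frac{h_f-h_g}{|u_g-u_f|}.$$
The cells partition the space up to null sets, and we discard those of measure zero. For fixed $f$, the normals $\nu_{fg}$ are distinct, because three collinear points would violate the hypothesis.

Let $\sigma_{fg}$ be the integral of the Gaussian density over the face $K_f\cap\{\langle\nu_{fg},z\rangle=b_{fg}\}$. Apply the divergence theorem to $z-\mu_{K_f}$ times the Gaussian density. This gives
$$\sum_{g\ne f}\big(b_{fg}-\langle\nu_{fg},\mu_{K_f}\rangle\big)\sigma_{fg}=\gamma(K_f)\operatorname{tr}(I-\Gamma_{K_f}).\tag{16}$$

The normals of $K_f$ have non-negative inner products, so moving in direction $-\nu_{fg}$ never leaves $K_f$. Given $Z\in K_f$, the density of $\langle\nu_{fg},Z\rangle$ is therefore the normal density times a non-increasing function that vanishes above $b_{fg}$. With $\zeta$ a standard normal variable, it follows that
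$$b_{fg}-\langle\nu_{fg},\mu_{K_f}\rangle\ge\mathbb E[b_{fg}-\zeta\mid\zeta\le b_{fg}]\ge\frac c{1+|b_{fg}|}.$$
Summing (16) over $f$ and using (2), we find
$$\sum_{(f,g):\,|b_{fg}|\le4\sqrt L}\sigma_{fg}\le CL^{3/2}.\tag{17}$$

The margin $\eta^*$ is the distance from $Z$ to the boundary of its cell. If $\eta^*\le\eta$, then $Z=z-t\nu_{fg}$ for some $t\in[0,\eta]$ and some $z$ in a face $(f,g)$.

When $|b_{fg}|\le4\sqrt L$, this strip has Gaussian measure
$$\sigma_{fg}\int_0^\eta e^{b_{fg}t-t^2/2}\,dt\le e^4\eta\,\sigma_{fg}.$$
When $|b_{fg}|>4\sqrt L$, membership in the strip forces $|\langle\nu_{fg},Z\rangle|>3\sqrt L$. These latter events have total probability at most $2e^{2L}e^{-9L/2}\le2e^{-2L}$. Together with (17), this proves the lemma. ∎

## Appendix B. Omitted proofs from Section 4

### B.1 Proof of Theorem 3

Let $\psi_n(a)=\mathbb E\sup_f[\sqrt n(P-P_n)f-a\Delta(f)]$. We first show that
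$$|\psi_n(a)-\psi(a)|\le C\sqrt n\,\chi_n\qquad\text{for }0\le a\le2\sqrt n.\tag{18}$$

By Lemma 2, restricting to $\mathcal N$ changes $\sqrt n\,\psi_n(a)$ and $\sqrt n\,\psi(a)$ by at most $CL_0$. Take $\lambda=1/4$ and replace the maximum by $F(y)=\lambda^{-1}\log\sum_fe^{\lambda y_f}$. This costs at most $4\log N$.

Now interpolate as in Lemma 5, with $-a\sqrt n\,\Delta$ in place of $-n\Delta$. We have
$$\partial_xF=\sum_fx_fw_f,\qquad\partial_x^2F=\lambda\sum_{f,k}x_f(x_f-x_k)w_fw_k.$$
By (3), the right side of (10) is always at most $C$.

For a second bound, consider all $N^j$ products $q=w_{f_1}\cdots w_{f_j}$. For almost every value of the Gumbel variables, their polyhedra partition $\mathbb R^D$ up to null sets. So (5), which holds for every $s>0$, combines with (2) to give
$$\sum_q\mathbb E_X|\partial_X^2q_s(y)|\le\frac{4j\log N}s.$$
The case $j=2$ bounds the second term of (10) by $C\log N/s$. By the expansion (7), the first term is at most $\sum_{m\ge0}2^{-m}\,4(m+1)\log N/s$. The total interpolation error is thus at most
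$$C+C\sum_{s=1}^{n-1}\min\{1,L_0/s\}\le CL_0\log(en/d)=Cn\chi_n.$$
This proves (18).

ERM attains the supremum in $\psi_n(\sqrt n)$, so
$$\psi_n(a)\ge\psi_n(\sqrt n)-(a-\sqrt n)\,\mathcal E(n).$$
For $a=(1-\varepsilon)\sqrt n$, (18) and convexity give
$$\varepsilon\sqrt n\,\mathcal E(n)\le\psi(a)-\psi(\sqrt n)+C\sqrt n\,\chi_n\le\varepsilon\sqrt n\,r(a^2)+C\sqrt n\,\chi_n.$$
This is the upper bound. Taking $a=(1+\varepsilon)\sqrt n$ gives the lower bound in the same way.

For the last claim, apply these bounds at $n'$ and at $n$ with parameter $\varepsilon/8$. Then use $(1-\varepsilon/8)^2n'\ge(1+\varepsilon/8)^2n$, the monotonicity of $r$, and $\chi_{n'}\le C\chi_n$. ∎

### B.2 Proof of Theorem 4

(a) The terms with $n<d$ contribute at most $2\sqrt d$. For the others, Theorem 3 gives $\mathcal E(n)\le r(n/4)+C\chi_n$. The claim follows from
$$\sum_{n\ge1}\frac{r(n/4)}{\sqrt n}\le\int_0^\infty\frac{r(t/4)}{\sqrt t}\,dt\le C\sqrt d,\qquad\sum_{n\ge d}\frac{\chi_n}{\sqrt n}\le C\sqrt d.$$

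(b) Let $\Delta:[0,1]\to[0,1]$ be non-decreasing and 1-Lipschitz, with $\Delta(0)=0$. Draw $x$ uniformly from $[0,1]$, and give it label $1$ with probability $(1-\Delta'(x))/2$. The classifier $\mathbf 1\{x\le\theta\}$, with loss $f_\theta$, then has excess risk $\Delta(\theta)$. The process $B(\theta)=W(f_\theta-f_0)$ is a standard Brownian motion. Up to a term independent of $\theta$,
$$G(f_\theta)-a\Delta(\theta)=B(\theta)-(a+\xi)\Delta(\theta).\tag{19}$$

*Choice of $\Delta$.* For $j\ge1$, put $\alpha_j=2^jR(4^{j-1})+2^{-j/2}$. This sequence is summable by Cauchy condensation. For a constant $A$ to be chosen, define
$$\beta_j=A\sum_{i\ge1}\alpha_i(1.1)^{-|i-j|},\qquad T_j=\sum_{i\ge j}\beta_i,\qquad x_j=T_j^2,$$
$$v_j=x_j-x_{j+1}=\beta_j(T_j+T_{j+1}),\qquad\delta_j=2^{-j}\sqrt{v_j}.$$
Consecutive terms of $(\beta_j)$, and of $(T_j)$, differ by a factor of at most $1.1$. Hence $1/1.21\le v_{j+1}/v_j\le1.21$ and $\delta_j/3\le\delta_{j+1}\le\delta_j$.

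Choose $j_0$ such that $x_j\le1$ and $v_j\ge4^{-j}$ for all $j\ge j_0$. For these $j$ we also have $\delta_j\le v_j$. Set $\Delta(0)=0$ and $\Delta(x_j)=\delta_j$ for $j\ge j_0$. Interpolate linearly, and keep $\Delta$ constant beyond $x_{j_0}$. This function is non-decreasing and 1-Lipschitz.

*Lower bound.* Let $j\ge j_0$, $4^{j-1}\le n\le4^j$ and $a=\sqrt n$. Consider the two independent events
$$B(x_j)-B(x_{j+1})\ge4\sqrt{v_j},\qquad\max_{\theta\le x_{j+1}}B(\theta)-B(x_{j+1})\le\sqrt{v_j}.$$
By the reflection principle, the left side of the second inequality has the law of $|N(0,x_{j+1})|$. So both events hold with probability at least $c\sqrt{v_j/x_j}\ge c2^{-j}$. Since $\mathbb P(|\xi|>a)=o(2^{-j})$, for large $j$ we may also require $|\xi|\le a$ at the cost of halving $c$.

On the resulting event, $0\le a+\xi\le2a$ and $2a\delta_j\le2\sqrt{v_j}$. The value of (19) at $x_j$ therefore exceeds all its values on $[0,x_{j+1}]$ by at least $\sqrt{v_j}$. By continuity and Lemma 1, $\widehat\Delta(a)\ge\delta_{j+1}$. Hence, for large $j$,
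$$r(n)\ge c\,\delta_{j+1}\sqrt{v_j/x_j}\ge c_1\,2^{-j}v_j/T_j\ge c_1A\,2^{-j}\alpha_j,$$
where $c_1$ is universal. Taking $A=1/c_1$ gives $r(n)\ge R(n)+2^{-3j/2}$. The error in Theorem 1 is $O(j^94^{-j})$, so $\mathcal E(n)\ge R(n)$ for all large $n$. ∎
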